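# HORIZONTAL MIXED DECOMPOSITION WITH MANY DIVISIONS

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Problem formulation
3. Reformulation with a penalty
4. Solution strategy for arbitrary allocation sets
5. Solution strategy for nonnegative budgets
6. Generation of the final plan
7. A lower bound on the number of sessions
8. Economic interpretation
9. Conclusion

References; Appendices A, B, C

## Abstract

In horizontal mixed decomposition a central unit coordinates $n$ divisions by announcing prices for $p$ common resources and a globally feasible allocation of $q$ others. Meijboom proved convergence, without a rate, when prices and divisional multipliers stay bounded. Cutting-plane methods give a rate, but their number of planning sessions grows linearly with $n$.

We keep the divisional subproblems and the feasibility of every trial allocation, replace the master problem, and make the dependence on $n$ polylogarithmic. Let $m=p+q$, and let $\Lambda$ be the logarithm of $nm/\varepsilon$ times a known bound on the data. For bounded divisional regions and known allocation sets, $O(mq^3\Lambda^4)$ sessions suffice. If the allocation sets are nonnegative orthants and the budgeted supplies are positive, $O(mq\Lambda^7)$ suffice. The final plan is $\varepsilon$-optimal, meets the budgeted constraints exactly, and meets the priced ones within $\varepsilon$. No bound on prices or multipliers is assumed. Central computation is not counted.

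Conversely, for $n\ge3$ and large $q$, every deterministic procedure needs of order $q\min\{n,\sqrt q\}\ln(1/\varepsilon)/\ln q$ sessions in the worst case.

## 1. Introduction

Obel (1978) proposed to coordinate some common constraints of a block-angular LP problem by prices and the others by budgets. Meijboom (1985) supplied a master problem for this scheme. His main theorem says that its upper and lower bounds converge to the optimal value, provided that the trial prices and the reported multipliers remain bounded. We ask how many planning sessions are needed when, as in his procedure, every trial allocation must be globally feasible.

The best bound we know that is logarithmic in the accuracy comes from cutting-plane methods for saddle points (Nemirovski, Onn and Rothblum (2010), Jiang et al. (2020); see Cox (2020) for their use in LP decomposition). They work with all prices and budgets together and take $O((p+nq)\Lambda)$ sessions. For pure budget coordination, Dong et al. (2022) and Ghadiri et al. (2024) bring even the total number of subproblem solutions down to this order, but their number of sessions is still linear in $n$.

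One may also nest two cutting-plane methods, finding each division's response to a price by a search over its budgets (Grötschel, Lovász and Schrijver (1988)). This takes $O(mq\Lambda^2)$ rounds. These rounds are not admissible sessions, because the trial budgets may add up to $n$ times the supply.

We show that a number of admissible sessions polylogarithmic in $n$ always suffices (theorem 1). For nonnegative budgets we match the nested method up to logarithmic factors (theorem 2). We also show that no deterministic procedure can make the number of sessions nearly linear in $q$ for all $n$ (theorem 3).

Sections 2 and 3 state and reformulate the problem. The two algorithms follow (sections 4 and 5), and then the construction of the final plan (section 6), the lower bound (section 7) and an economic interpretation (section 8). The longer proofs are in the appendices.

## 2. Problem formulation

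We consider

$$
\begin{aligned}
\text{Maximize }\ & \textstyle\sum_j c_jx_j\\
\text{s.t. }\ & \textstyle\sum_j A_jx_j\le a \qquad (*)\\
& \textstyle\sum_j B_jx_j\le b \qquad (**)\\
& x_j\in X_j,\quad j=1,\dots,n.
\end{aligned}\tag{2.1}
$$

There are $p\ge0$ rows (\*) and $q\ge1$ rows (\*\*), and $m:=p+q$. Each $X_j$ is a bounded polyhedron. We assume that (2.1) is feasible and denote its value by OPT. A *plan* is a point of $X_1\times\dots\times X_n$, and $\mathbf 1$ is a vector of ones. The feasible and the globally feasible allocations are

$$Y_j:=\{y_j\mid B_jx_j\le y_j\text{ for some }x_j\in X_j\},\qquad Y:=\{y\mid y_j\in Y_j,\ \textstyle\sum_jy_j\le b\}.$$

As in Meijboom's convergence theorem, the central unit knows $a$, $b$ and the sets $Y_j$. It also knows a number $R\ge1$ with

$$\sum_j\max_{X_j}|c_jx_j|\le R,\qquad \|a\|_1+\sum_j\max_{X_j}\|A_jx_j\|_1\le R.$$

In one *session* the central unit announces a price vector $\pi\ge0$ and an allocation $y\in Y$. Division $j$ solves

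$$\Phi_j(y_j,\pi):=\max\{(c_j-\pi A_j)x_j\mid x_j\in X_j,\ B_jx_j\le y_j\}.\tag{2.2}$$

It reports $c_j\hat x_j$ and $A_j\hat x_j$ for an optimal $\hat x_j$, and an optimal multiplier $\hat u_j$ of its budget constraint. Ties may be broken arbitrarily. The vector $\hat u_j$ is a supergradient of the concave function $\Phi_j(\cdot,\pi)$.

Let $0<\varepsilon\le1/2$ and $\Lambda:=\ln(2nmR/\varepsilon)$. An *$\varepsilon$-solution* consists of a plan $\bar x$ and a number $w$ such that

$$\sum_jB_j\bar x_j\le b,\qquad \sum_jA_j\bar x_j\le a+\varepsilon\mathbf 1,\qquad \mathrm{OPT}\le w\le\sum_jc_j\bar x_j+\varepsilon.\tag{2.3}$$

We count sessions only. All constants in $O(\cdot)$ are absolute.

## 3. Reformulation with a penalty

Put $M:=3R/\varepsilon$ and $W:=R+MR$. The penalized profit of a plan is

$$P(x):=\sum_jc_jx_j-M\Big\|\Big(\sum_jA_jx_j-a\Big)^+\Big\|_1=\min_{\pi\in[0,M]^p}\Big\{\sum_j(c_j-\pi A_j)x_j+\pi a\Big\}.$$

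It is concave, and $|P|\le W$. Let $P^*\ge\mathrm{OPT}$ be its maximum over the plans satisfying (\*\*). It is enough to find such a plan $\bar x$ and a number $v$ with

$$P^*-\varepsilon\le v\le P(\bar x).\tag{3.1}$$

Indeed, the violation of (\*) is then at most $(2R+\varepsilon)/M\le\varepsilon$, and (2.3) holds with $w=v+\varepsilon$.

A *proposal* is a pair $z=(x,y)$, where $x$ is a plan and $B_jx_j\le y_j$ for all $j$. Its components may come from different sessions, so $y$ need not lie in $Y$. For $\lambda=(\pi,\mu)$ define

$$L(z,\lambda):=\sum_j(c_j-\pi A_j)x_j+\pi a+\mu\Big(b-\sum_jy_j\Big).$$

The prices $\mu$ are used by the central unit only and are never announced.

We need three classical facts.

**(F1)** Under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$ (Grünbaum (1960), Lovász and Vempala (2007)).

**(F2)** Let a concave function vary by at most $D$ on a compact convex set of dimension at most $q$. The centre-of-gravity method maximizes it within $\delta$ using $O(q\ln(2+D/\delta))$ evaluations of value and supergradient, all at relative interior points (Nemirovski and Yudin (1983)).

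**(F3)** Let $\Omega$ be a compact convex set of dimension at most $m$, and let $f_1,\dots,f_r$ be affine functions that vary by at most $D$ on it. Put $\Omega_1=\Omega$, let $\lambda_k$ be the centroid of $\Omega_k$, and put $\Omega_{k+1}=\{\lambda\in\Omega_k\mid f_k(\lambda)\le f_k(\lambda_k)\}$. Then

$$\min_\Omega\max_kf_k\ \ge\ \min_kf_k(\lambda_k)-D(1-1/e)^{r/m}.$$

Fact (F3) is immediate if some $f_k$ is constant on $\Omega$. Otherwise, shrink $\Omega$ towards a minimizer of $\max_kf_k$ by a ratio just above $(1-1/e)^{r/m}$. By (F1) the image is too large to lie in $\Omega_{r+1}$, so it contains a point with $f_k(\lambda)>f_k(\lambda_k)$ for some $k$. This gives the inequality.

Both algorithms collect proposals $z^1,z^2,\dots$ and use the lower bound

$$v:=\min_{\lambda\in\Omega}\max_kL(z^k,\lambda)\tag{3.2}$$

for a suitable price set $\Omega$. Section 6 turns $v$ into a plan.

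## 4. Solution strategy for arbitrary allocation sets

Raising a budget keeps it in $Y_j$. We may therefore work in $Y^=:=\{y\in Y\mid\sum_jy_j=b\}$. Fix any $y^\circ\in Y^=$, and let $Y_j'$ be the projection of $Y^=$ on the $j$-th component. Put

$$Z:=Y_1+\dots+Y_n-b.$$

The polyhedron $Z\cap(-Z)$ is bounded and symmetric, so it is the unit ball of a norm $\|\cdot\|$ on its linear span $E$. In this norm the total reallocation ever required is bounded independently of $n$, and requests of that total size can be served in few sessions.

**Lemma 1:** If $y\in Y^=$, then $\|y_j-y_j^\circ\|\le1$ for every $j$, and $\sum_j\|y_j-y_j^\circ\|\le2q$.

**Lemma 2:** Let $y_j\in Y_j'$ for $j\in S$, with $\sum_{j\in S}\|y_j-y_j^\circ\|\le16q$. There are $O(q^2+q\ln n)$ allocations in $Y$ such that each $j\in S$ receives $y_j$ in at least one of them.

The central unit does not know which divisions need the large reallocations. It finds out by successive elimination, in the spirit of the selection method of Frederickson and Johnson (1982).

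**Summary of algorithm I:**

*Step 0.* Put $\Omega=\Omega_1=[0,M]^p\times\{\mu\in E^*\mid\|\mu\|_*\le2W\}$, $\delta=\varepsilon/(34nq)$ and $k=1$.

*Step 1.* Let $\lambda_k=(\pi,\mu)$ be the centroid of $\Omega_k$. Define $f_j(y_j):=\Phi_j(y_j,\pi)-\mu(y_j-y_j^\circ)$ and
$$f_j^r:=\max\{f_j(y_j)\mid y_j\in Y_j',\ \|y_j-y_j^\circ\|\le r\}.$$
Put $S=\{1,\dots,n\}$ and $r=2^{-\lceil\log_2n\rceil}$.

*Step 2.* For all $j\in S$ in parallel, compute $f_j^{r/2}$ and $f_j^r$ within $\delta$ by (F2). Serve each round of evaluations by lemma 2.

*Step 3.* If $r<1$, keep in $S$ the $8q/r$ divisions with the largest estimated slope $(f_j^r-f_j^{r/2})/(r/2)$, or all of them if there are fewer. Then double $r$ and return to step 2.

*Step 4.* Form $z^k$ from each division's best answer at the largest radius it reached. Define $\Omega_{k+1}$ as in (F3) with the function $L(z^k,\cdot)$.

*Step 5.* Terminate if $v\ge\min_{i\le k}L(z^i,\lambda_i)-\varepsilon/2$. Otherwise increase $k$ and return to step 1.

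**Theorem 1:** Under the assumptions of section 2, algorithm I yields an $\varepsilon$-solution after $O(mq^3\Lambda^4)$ sessions.

Proofs: see Appendix A.

## 5. Solution strategy for nonnegative budgets

Suppose now that $Y_j=\mathbb R_+^q$ for all $j$. Thus the (\*\*) resources are consumed but not produced, and every division can do without them. Let $b>0$, and scale the rows so that $b=\mathbf 1$. An initial session with $y=0$ gives the *idle proposal*.

Put $\theta:=1/(2\log_2(2nq))$. Let $H$ be a set of at most $q/\theta$ *large* divisions, and let $J$ be the set of the other, *small* ones. A proposal is *admissible* if

$$y_j\le2\theta\mathbf 1\quad(j\in J),\qquad y_H\in Y_H:=\{(y_j)_{j\in H}\ge0\mid\textstyle\sum_{j\in H}y_j\le\mathbf 1\}.$$

The *restricted problem* is to maximize $P(x)$ over admissible proposals with $y\in Y$. Its value is $P_H$. We take $\Omega:=[0,M]^p\times[0,12W]^q$. We split $L=L_J+L_H$, where $L_H$ contains the terms of the large divisions together with $\pi a+\mu\mathbf 1$.

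The restricted problem is solved in stages with tolerances $g=2W,W,W/2,\dots$. With a sufficiently large absolute constant $C$, put

$$d:=1+p+q|H|,\qquad\eta:=\frac g{Cm\Lambda},\qquad\delta:=\frac\eta{64},\qquad T:=\frac g{Cd\Lambda}.$$

*The small divisions* are smoothed by an entropy term, as in Nesterov (2005):

$$S(y):=-\sum_{j\in J}\sum_{i=1}^qy_{ji}\ln y_{ji}\ge0,\qquad V(z,\lambda):=L_J(z,\lambda)+\eta S(y),\qquad G(\lambda):=\max_zV(z,\lambda).$$

Here $z$ runs over the *$J$-proposals*, that is, the $J$-parts of admissible proposals. The *loss* of $z$ at $\lambda$ is $G(\lambda)-V(z,\lambda)$.

*The large divisions* are described jointly by points $\xi=(t,\alpha,y_H)\in\mathbb R^d$, standing for total profit, total use of (\*) resources, and budgets. Accordingly,
$$L_H(\xi,\lambda)=t+\pi(a-\alpha)+\mu\Big(\mathbf 1-\sum_{j\in H}y_j\Big).$$
Let $Q_0:=[-2R,R]\times[-R,2R]^p\times Y_H$. A point of $Q_0$ is *attainable* if some plan satisfies $t\le\sum_Hc_jx_j$, $\alpha\ge\sum_HA_jx_j$ and $B_jx_j\le y_j$ for $j\in H$. The central unit maintains a polytope $Q\subseteq Q_0$ containing all attainable points, and sets

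$$\psi(\lambda):=T\ln\Big(\frac1{\operatorname{vol}Q_0}\int_Q\exp\big(L_H(\xi,\lambda)/T\big)\,d\xi\Big).$$

Exponentially weighted outer approximations were used by Dong et al. (2022).

A *base* is a price vector $\lambda^0\in\Omega$ together with a $J$-proposal $z^0$ whose loss at $\lambda^0$ is at most $\delta$. Its profit estimate and its congestion are

$$U:=V(z^0,\lambda^0)+\psi(\lambda^0),\qquad K:=\max\Big\{6,\ \max_i\sum_{j\in J}y_{ji}^0\Big\}.$$

**Lemma 3:** Let a base and a target $\lambda^1\in\Omega$ be given. If $K>6$, suppose that $\lambda^1$ arises from $\lambda^0$ by adding $\eta$ to the price of a resource attaining $K$. In $O(Kq\Lambda^3+Kd/m)$ sessions, during which $Q$ may shrink, the central unit obtains one of the following:

(i) a new base whose estimate is at most $U-K\eta/64$;

(ii) an admissible proposal $z$ with $L(z,\lambda^1)\ge U-g/4$.

If $K>6$, the outcome is (i).

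Thus a congested step costs more sessions but gains proportionally more. The alternative between moving a reference point and obtaining a cut is related to the in-out method of Ben-Ameur and Neto (2007) and to the certificate transport of Fomin and Gasnikov (2026). Here it serves to keep the trial budgets feasible.

**Summary of algorithm II:**

*Step 0.* Let the current proposal be the idle one.

*Step 1.* Let $H$ consist of the divisions whose current budget has a component above $\theta$. Put $Q=Q_0$, $g=2W$ and $\lambda^0=(0,\eta\ln n\cdot\mathbf 1)$. Start a new list for (3.2) containing the idle proposal.

*Step 2.* Compute a base at $\lambda^0$ for the present $g$. Restart the sequence of sets in (F3) from $\Omega$.

*Step 3.* While $U-v>g$, apply lemma 3. If $K>6$, use the target prescribed there. If $K=6$, use the current centroid. On outcome (ii), add $z$ to the list and cut with $L(z,\cdot)$.

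*Step 4.* If $g>\theta\varepsilon/4$, halve $g$ and return to step 2.

*Step 5.* Make the proposal constructed in section 6 the current one. Terminate if this step has been reached $\lceil\theta^{-1}\ln(4W/\varepsilon)\rceil$ times. Otherwise return to step 1.

**Theorem 2:** If, in addition to the assumptions of section 2, $Y_j=\mathbb R_+^q$ for all $j$ and $b>0$, then algorithm II yields an $\varepsilon$-solution after $O(mq\Lambda^7)$ sessions.

Proofs: see Appendix B.

## 6. Generation of the final plan

By the minimax theorem, some convex combination $z=(x,y)$ of the listed proposals satisfies $\min_\Omega L(z,\cdot)=v$. Its budgets may still exceed the supply. We correct them with a second proposal $z'=(x',y')$ and a weight $\nu\ge0$.

In algorithm I, let $\nu=\|b-\sum_jy_j\|$. If $\nu>0$, the vector $(b-\sum_jy_j)/\nu$ lies in $Z$, so it equals $\sum_jy_j'-b$ for some $y_j'\in Y_j$. Division $j$ chooses any $x_j'\in X_j$ with $B_jx_j'\le y_j'$.

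In algorithm II, let $\nu=\max_i(\sum_jy_{ji}-1)^+$ and let $z'$ be the idle proposal.

In both cases $v\le P(x)-2W\nu$. The proposal $\bar z=(z+\nu z')/(1+\nu)$ has $\bar y\in Y$, and concavity gives

$$P(\bar x)\ge P(x)-2W\nu\ge v.\tag{6.1}$$

In algorithm II it is also admissible, so $v\le P_H$.

Suppose finally that a feasible plan $\tilde x$ is known with slack at least $s>0$ in every row of (\*). This is Meijboom's sufficient condition for bounded prices. For an $\varepsilon$-solution $(\bar x,w)$, the plan $(s\bar x+\varepsilon\tilde x)/(s+\varepsilon)$ then satisfies all constraints of (2.1). Its profit is at least $w-\varepsilon(1+2R/s)$.

## 7. A lower bound on the number of sessions

If all resources are priced, (F3) shows that $O(p\Lambda)$ sessions suffice. Budgets are slower by a polynomial factor.

**Theorem 3:** There are absolute constants $c>0$ and $q_0$ with the following property. Let $n\ge3$, $q\ge q_0$ and $0<\varepsilon\le1/8$. Every deterministic procedure that determines OPT within $\varepsilon$ needs at least

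$$c\,q\min\{n,\sqrt q\}\,\frac{\ln(1/\varepsilon)}{\ln q}$$

sessions on some instance, for some choice of optimal reports. The instance has $p=0$, $Y_j=\mathbb R_+^q$ and $b>0$, and $R$ and all reported multipliers are bounded by a polynomial in $q$. The bound holds even if the trial budgets may violate $\sum_jy_j\le b$.

Proof: see Appendix C.

For $p=0$ an $\varepsilon$-solution determines OPT within $\varepsilon$. Hence, for $3\le n\le\sqrt q$ and $\varepsilon\le1/q$, the cutting-plane bound $O(nq\Lambda)$ is optimal up to a factor $O(\ln q)$. For $n\ge\sqrt q$ the optimal deterministic number of sessions lies between $q^{3/2}$ and $q^2$, up to logarithmic factors, in the setting of theorem 2 with $p=0$.

## 8. Economic interpretation

A central unit that wants every division's demand at a given price cannot offer each of them the whole supply at once. Algorithm I rations the right to experiment. All divisions may try a small change of budget, and only those with the highest marginal gain may try a larger one. The other divisions absorb the difference for that session.

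Algorithm II treats large and small divisions differently. The few large ones are given budgets directly. For the many small ones the central unit keeps internal prices and changes them cautiously, raising the price of any resource for which demand becomes excessive.

Theorem 3 exhibits a cost of budgeting that remains. A division may need many sessions to show how it can use a neighbour's output, and this search cannot start until the neighbour has shown what it can deliver.

## 9. Conclusion

Mixed planning with globally feasible trial allocations needs a number of sessions that is only polylogarithmic in the number of divisions and in the accuracy. Neither of Meijboom's boundedness assumptions is required.

The upper bounds concern new master problems, not the original one. They use exact centroids, and we make no claim about central computing time. Without a strictly feasible plan, the priced constraints are met only within $\varepsilon$. We have not closed the gap between theorems 2 and 3, and the lower bound does not cover randomized procedures.

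## Appendix A. Proof of theorem 1

Write $\Delta_j:=y_j-y_j^\circ$.

**Proof of lemma 1.** For any set $S$ of divisions,
$$\sum_{j\in S}\Delta_j=\sum_{j\in S}y_j+\sum_{j\notin S}y_j^\circ-b\in Z.$$
The sum over the complement of $S$ is the negative of this vector and also lies in $Z$. So every subset sum lies in $E$ and has norm at most 1.

By Auerbach's lemma, $E$ has a basis of unit vectors whose coordinate functionals $\phi_i$ have norm 1. Splitting the divisions by the sign of $\phi_i(\Delta_j)$ gives $\sum_j|\phi_i(\Delta_j)|\le2$. Therefore $\sum_j\|\Delta_j\|\le\sum_i\sum_j|\phi_i(\Delta_j)|\le2q$. ∎

**Proof of lemma 2.** We use the rounding argument behind the Shapley-Folkman lemma. Let $S$ be the set of divisions not yet served, and put $K=16q$ and $y_j=y_j^\circ$ for $j\notin S$. Since $-\sum_S\Delta_j/K\in Z$, there are $y_j'\in Y_j$ with $\sum_jy_j'=b-\sum_S\Delta_j/K$. The system

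$$\sum_j\big(t_jy_j+(1-t_j)y_j'\big)=b,\qquad0\le t_j\le1,$$

is solved by $t_j\equiv1/(K+1)$, and each of its solutions defines an allocation in $Y$.

Take a vertex solution maximizing $\sum_St_j$. It has at most $q$ fractional components, so at least $|S|/(K+1)-q$ members of $S$ have $t_j=1$ and are served. As long as $|S|\ge2q(K+1)$, this is at least a fraction $1/(2K+2)$ of $S$. After $O(1+q\ln n)$ allocations, $O(q^2)$ divisions remain. These are served one at a time, which is possible because $y_j\in Y_j'$. ∎

**Proof of theorem 1.** In step 2 we always have $|S|r\le16q$, so lemma 2 applies. One pass through steps 1-4 uses $O(\Lambda)$ radii and $O(q\Lambda)$ rounds of evaluations per radius. It therefore takes $O(q^3\Lambda^3)$ sessions. We claim that

$$L(z^k,\lambda_k)\ge P^*-\varepsilon/2.\tag{A1}$$

Let $(x^*,y^*)$ be a proposal with $P(x^*)=P^*$ and $y^*\in Y^=$, and put $r_j^*=\|y_j^*-y_j^\circ\|$. Then $\sum_jf_j^{r_j^*}+\pi a\ge P^*$. By lemma 1, $r_j^*\le1$ and $\sum_jr_j^*\le2q$.

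Let $r_j$ be the largest radius reached by division $j$. The function $r\mapsto f_j^r$ is concave and nondecreasing. Every estimated slope has error at most $\gamma:=4n\delta$. We show that

$$\sum_j\big(f_j^{r_j}-f_j^{r_j^*}\big)\ge-4q\gamma.\tag{A2}$$

This is clear if no division is dropped. Otherwise, at each radius where some division is dropped, record the smallest estimated slope among those kept. Let $\tau$ be the largest recorded number, and let $r$ be its radius.

A negative term in (A2) belongs to a dropped division with $r_j^*>r_j$. Its last estimated slope was at most $\tau$, so by concavity the term is at least $-(\tau+\gamma)r_j^*$, where $\tau+\gamma\ge0$. The negative terms add up to at least $-2q(\tau+\gamma)$.

Each of the $8q/r$ divisions kept at radius $r$ has slope at least $(\tau-\gamma)^+$ on $[0,r/2]$. If $r_j^*\le r/2$, its term is at least $(\tau-\gamma)^+(r/2-r_j^*)$. These terms add up to at least $(\tau-\gamma)^+(4q-2q)$. This proves (A2).

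The answers forming $z^k$ lose at most $n\delta$ more, and $4q\gamma+n\delta\le17nq\delta=\varepsilon/2$. So (A1) holds.

The functions $L(z^k,\cdot)$ vary by $O(nW)$ on $\Omega$. By (F3), step 5 terminates after $O(m\Lambda)$ passes. Then $v\ge P^*-\varepsilon$, and (6.1) gives (3.1). ∎

## Appendix B. Proof of theorem 2

All ranges and inverse tolerances below are bounded by polynomials in $nmR/\varepsilon$, so their logarithms are $O(\Lambda)$. Write $F:=G+\psi$.

### B.1. Preliminary estimates

Let $h(y,y'):=\|\sqrt y-\sqrt{y'}\|_2$, with roots taken componentwise. If two $J$-proposals have losses $l$ and $l'$ at the same $\lambda$, then

$$h(y,y')^2\le4(l+l')/\eta.\tag{B1}$$

To see this, note that the second derivative of $-t\ln t$ is at most $-1/\max(t,t')$ between $t$ and $t'$. Its value at the midpoint therefore exceeds the average of the end values by at least $(t-t')^2/(8\max(t,t'))\ge(\sqrt t-\sqrt{t'})^2/8$. The midpoint of the two proposals has value at most $G(\lambda)$, which gives (B1).

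The same argument applies to a single division, also when its budget is confined to a convex subset. In particular, the maximizing budgets $y(\lambda)$ are unique.

The polytope $Q$ contains the attainable set $[-2R,-R]\times[R,2R]^p\times Y_H$, so $\operatorname{vol}Q\ge3^{-d}\operatorname{vol}Q_0$. Let $D\ge T$ bound the variation of $L_H(\cdot,\lambda)$ on $Q_0$ for $\lambda\in\Omega$. Restrict the integral defining $\psi$ to the copy of $Q$ shrunk by the ratio $T/D$ towards a maximizer of $L_H$. This gives $\psi\ge\max_QL_H-T-Td\ln(3D/T)$. For large $C$ we conclude that

$$\psi(\lambda)\le\max_QL_H(\cdot,\lambda)\le\psi(\lambda)+g/8.\tag{B2}$$

Consequently, if an admissible proposal $z$ has a $J$-part with loss $l$ at $\lambda\in\Omega$, then

$$L(z,\lambda)+l\le F(\lambda)+g/8.\tag{B3}$$

In particular, $P_H\le F(\lambda)+g/8$.

Let $\xi(\lambda)$ be the centroid of the density proportional to $\exp(L_H(\xi,\lambda)/T)$ on $Q$. Then

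$$\nabla\psi(\lambda)=\nabla_\lambda L_H(\xi,\lambda)\big|_{\xi=\xi(\lambda)},\qquad L_H(\xi(\lambda),\lambda)\ge\psi(\lambda).\tag{B4}$$

The inequality holds because the difference is $T$ times the relative entropy of this density with respect to the uniform density on $Q_0$.

### B.2. Responses of the small divisions

**Lemma 4:** Let $\lambda\in\Omega$ and $K\ge1$, and let $\hat y_j\in[0,2\theta]^q$ $(j\in J)$ satisfy $\sum_J\hat y_j\le K\mathbf 1$. There is a routine using $O(Kq\Lambda^2)$ sessions that either returns a $J$-proposal with loss at most $\delta$ at $\lambda$, or gives up. It does not give up if $h(y(\lambda),\hat y)^2\le K$.

**Proof.** Start with radii $\rho_j=n^{-1/2}$. In each round, maximize the term of every unfinished division in $V$ within $\delta/n$ over the convex set
$$\{y_j\in[0,2\theta]^q\mid h(y_j,\hat y_j)\le\rho_j\},$$
using (F2). By (B1), the result is within distance $(16n)^{-1/2}\le\rho_j/4$ of the exact maximizer over this set.

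If the result is within $\rho_j/2$ of $\hat y_j$, the radius constraint is slack at that maximizer. By concavity the maximizer is then $y_j(\lambda)$, and the division is finished. Otherwise $h(y_j(\lambda),\hat y_j)>\rho_j/4$, and we double $\rho_j$. There are $O(\Lambda)$ rounds.

We give up as soon as $\sum_j\rho_j^2>65K$. Since $\rho_j\le\max\{n^{-1/2},8h(y_j(\lambda),\hat y_j)\}$ throughout, this does not happen if $h(y(\lambda),\hat y)^2\le K$.

It remains to serve one evaluation for every division in $O(K)$ sessions. The requested budgets satisfy $y_{ji}\le2\hat y_{ji}+2\rho_j^2$, so they add up to at most $132K\mathbf 1$. Put $N=\lceil264eK\rceil$. If $N\ge n$, serve them one at a time.

Otherwise assign the divisions independently and uniformly to $N$ groups. The load of a group on a resource has mean at most $1/(2e)$, and its summands lie in $[0,2\theta]$. By Chernoff's bound it exceeds 1 with probability at most $2^{-1/(2\theta)}=1/(2nq)$. So some assignment overloads no group. Serve each group in one session, giving zero budgets to all other divisions. ∎

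### B.3. Proof of lemma 3

Put $\beta:=K\eta/64\ge6\delta$, $V_0:=V(z^0,\lambda^0)$ and $\lambda(r):=(1-r)\lambda^0+r\lambda^1$. Lemma 4 is always called with $\hat y=y^0$ and the present $K$.

*The small divisions.* We first find $s\in[0,1]$ and a $J$-proposal $z$ such that

$$z\text{ has loss at most }2\delta\text{ at }\lambda(s),\qquad V(z,\lambda^0)\ge V_0-2\beta,\ \text{ with equality if }s<1.\tag{B5}$$

Call $r$ *good* if the routine returns at $\lambda(r)$ a proposal with $V(\cdot,\lambda^0)\ge V_0-2\beta$. We count $0$ as good, with proposal $z^0$. If $1$ is good, take $s=1$.

Otherwise $O(\Lambda)$ bisection steps give a good $r_-$, with proposal $z_-$, and an $r_+$ that is not good. We take them so close that the loss of any $J$-proposal differs by at most $\delta$ between $\lambda(r_-)$ and $\lambda(r_+)$. By (B1),

$$h(y_-,y^0)^2\le8(\beta+\delta)/\eta\le K/4,\qquad h\big(y(\lambda(r_+)),y_-\big)^2\le8\delta/\eta\le K/4.$$

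So the routine did not give up at $r_+$, and it returned some $z_+$ with $V(z_+,\lambda^0)<V_0-2\beta$. By continuity, a convex combination $z$ of $z_-$ and $z_+$ has $V(z,\lambda^0)=V_0-2\beta$. By concavity it satisfies (B5) with $s=r_-$.

The loss of $z$ at $\lambda(r)$ is convex in $r$, hence at most $2\beta+\delta$ on $[0,s]$. By (B1),

$$h(y,y^0)^2\le K/4,\qquad h\big(y(\lambda(r)),y\big)^2\le K/4\quad(0\le r\le s).\tag{B6}$$

Thus lemma 4 can supply a new base at any $\lambda(r)$ with $r\le s$. The estimate of that base is at most $F(\lambda(r))$.

*The large divisions.* Let $U$ keep the value it had at the start. Let $r$ minimize
$$\chi(r):=V(z,\lambda(r))+\psi(\lambda(r))$$
on $[0,s]$. Then $\chi(r)\le\chi(0)\le U+\delta$. There are three cases.

(a) If $\chi(r)\le U-4\beta$, then $F(\lambda(r))\le\chi(r)+2\beta+\delta\le U-\beta$. This is outcome (i).

(b) If $r=s<1$, then $\chi(s)\le\chi(0)\le U-2\beta$ by (B5). Hence $F(\lambda(s))\le\chi(s)+2\delta\le U-\beta$, which is again outcome (i).

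(c) Otherwise $\chi(r)>U-4\beta$, and either $r=1$ or $\chi'(r)\ge0$. Let $\bar\xi=(\bar t,\bar\alpha,\bar y_H)=\xi(\lambda(r))$. By (B4),

$$V(z,\lambda^1)+L_H(\bar\xi,\lambda^1)\ge\chi(r)+(1-r)\chi'(r)>U-4\beta.$$

Hold a session with price $\pi^1$, budgets $\bar y_H$, and zero budgets on $J$. Put $\hat\Phi=\sum_H\Phi_j(\bar y_j,\pi^1)$.

If $\hat\Phi\ge\bar t-\pi^1\bar\alpha$, the answers complete $z$ to an admissible proposal with

$$L(z,\lambda^1)\ge U-4\beta-\eta S(y).\tag{B7}$$

If not, add to $Q$ the inequality
$$t-\pi^1\alpha\le\hat\Phi+\sum_{j\in H}\hat u_j(y_j-\bar y_j).$$
It holds at all attainable points and fails at $\bar\xi$. By (F1), $\psi(\lambda(r))$ falls by more than $T/3$, and $\psi$ rises nowhere. Now minimize $\chi$ again and repeat. Because of case (a), this takes $O(1+\beta/T)=O(1+Kd/m)$ sessions.

*If $K=6$,* then (B6) gives $\sum_Jy_{ji}\le9K/4\le14$ for every $i$. Hence $S(y)\le q(14\ln n+1)$. For large $C$, (B7) is outcome (ii).

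*If $K>6$,* let $i$ be the resource whose price is raised. Now (B6) gives $\sum_Jy_{ji}\ge K/4$, so $\chi'\le-\eta(K/4-1)<0$ everywhere and $r=s$. If $s<1$, case (b) applies. If $s=1$, then $\chi(1)\le U+\delta-\eta(K/4-1)\le U-4\beta$, and case (a) applies.

Lemma 4 was called $O(\Lambda)$ times, which gives the stated number of sessions. ∎

### B.4. The number of sessions

*The start of a stage.* We show that every stage starts with

$$F(\lambda^0)\le v+3g.\tag{B8}$$

In the first stage, $-t\ln(nt)\le1/n$ gives $G(\lambda^0)\le R+\eta q$. Also $\psi(\lambda^0)\le R+\eta q\ln n$, $v\ge-W$ and $g=2W$. These imply (B8).

In a later stage, the preceding one ended with $U\le v+2g$, and then $F(\lambda^0)$ exceeded $U$ by at most $2\delta$. Halving $\eta$ does not raise $G$. By (B2), halving $T$ raises $\psi$ by at most $g/4$. So (B8) holds again.

The proposal $\bar z$ of section 6 has $L(\bar z,\lambda^0)\ge v$. By (B3) and (B8), its $J$-part has loss at most $4g$. By (B1), lemma 4 with $\hat y=\bar y_J$ and $K=16g/\eta=O(m\Lambda)$ supplies the base required in step 2.

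*The targets lie in $\Omega$.* The estimate $U$ never rises within a stage, and $v\le W$. Applying (B3) to the idle proposal gives $\mu^0\mathbf 1-W\le W+4g$, so $\mu^0\mathbf 1\le10W$. A price may therefore be raised by $\eta\le2W$ without leaving $\Omega$.

*The length of a stage.* We always have $U\ge F(\lambda^0)-\delta\ge v-g$. By (B8), $U$ falls by at most $4g$ during a stage. The values of $K$ in the steps with outcome (i) thus add up to at most $256g/\eta=O(m\Lambda)$.

Steps with outcome (ii) have $K=6$. By (F3), after $O(m\Lambda)$ of them $v\ge U-g/2$, and the stage is over.

Since $d=O(mq\Lambda)$, lemma 3 bounds the length of a stage by $O(mq\Lambda^4)$ sessions. At its end, (B3) gives $P_H\le v+2g$. After $O(\Lambda)$ stages, the restricted problem is solved within $\theta\varepsilon/2$.

*The choice of $H$.* Let $z=(x,y)$ be the current proposal in step 1. Since $y\in Y$, we have $|H|\le q/\theta$. Let $z^*$ attain $P^*$, with $y^*\in Y$. Then $(1-\theta)z+\theta z^*$ is admissible and globally feasible, so $P_H\ge(1-\theta)P(x)+\theta P^*$. The next current plan $x^+$ therefore satisfies

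$$P^*-P(x^+)\le(1-\theta)\big(P^*-P(x)\big)+\theta\varepsilon/2.$$

The initial difference is at most $2W$. After the $O(\Lambda^2)$ repetitions prescribed in step 5, it is at most $\varepsilon$. Then (3.1) holds with $v$ equal to the penalized profit of the current plan. The total is $O(mq\Lambda^7)$ sessions. ∎

## Appendix C. Proof of theorem 3

We use a resisting oracle and the hidden-sign function of Nemirovski and Yudin (1983). Spreading a chain of hidden directions over several summands appears in Woodworth and Srebro (2016). Masking such directions by a norm is related to the wall function of Bubeck et al. (2019).

Notation is local to this appendix, and norms are Euclidean. Let $k$ be the largest power of two with $2k^2\le q$, and let $N=\min\{n-1,k\}\ge2$. All estimates are for sufficiently large $k$.

### C.1. The instances

Divisions $1,\dots,N$ form a ring, with indices taken modulo $N$. There are $N$ groups of $k$ resources, each resource with supply $2k$, and $k^2$ store resources, each with supply $2Nk$. Division $j$ chooses

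$$x=(x^1,x^2,x^3)\in[-k,k]^k\times[-k,k]^{k^2}\times[-k,k]^k.$$

It uses $k\mathbf 1-x^1$ of group $j-1$, $k\mathbf 1+x^2$ of the store, and $k\mathbf 1+x^3$ of group $j$. Its profit is $k$ per unit of resource used, minus $f_j(x)$. Here $f_j$ is a maximum of finitely many affine functions whose gradients have norm at most $k$.

One further division earns $k$ per unit of each store resource, up to the whole supply. Any remaining divisions and resources are dummies. With one bounded extra variable for each $f_j$, this is a problem (2.1) with $Y_j=\mathbb R_+^q$.

Profit is nondecreasing in every resource used. It is therefore optimal for a ring division to use each relevant budget up to the limit $2k$, which fixes a *query point* $x$. The value and a subgradient of $f_j$ at $x$ determine a valid report, with multipliers in $[0,2k]$ and multiplier zero for budgets above the limit. For the same reason,

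$$\mathrm{OPT}=\text{constant}-\min\Big\{\sum_{j=1}^Nf_j(x_j)\ \Big|\ x_j^3=x_{j+1}^1\text{ for all }j\Big\}.\tag{C1}$$

We call the points in this minimum *matched*.

### C.2. The adversary

Put

$$\kappa=\sqrt{10\ln k/k},\qquad\rho=k^{-90/N},\qquad\gamma=\rho^N=k^{-90},\qquad\delta=k^{-2},\qquad D=2\sqrt k.$$

Since $N\le k$, we have $1-\rho^2\ge9\kappa^2$.

Divide the sessions into periods $t=1,\dots,S$ of $k^2/8$ sessions each, adding dummy sessions if the procedure stops early. *Frame* $t$ belongs to division $t\bmod N$. It is *waiting* in periods $t-N+1,\dots,t-1$ and *active* in period $t$. So each ring division is in exactly one frame at any time.

Frame $t$ has an origin $o_t$, coordinates $\xi=(x-o_t)/\rho^{t-1}$, and an affine floor $\phi_t$. A function $\Xi(\xi)$ *written in frame $t$* stands for the function $\phi_t(x)+\rho^{2(t-1)}\Xi(\xi)$.

The adversary will choose unit vectors $s_0,s_1,\ldots\in\mathbb R^k$, with $s_0$ arbitrary. For each period $t$ it will also choose orthogonal vectors $h_1,\dots,h_{k^2}\in\mathbb R^{k^2}$ of norm $\sqrt k$, and signs $\sigma_l$. Put $u_t=k^{-1}\sum_l\sigma_lh_l$. Then $\sigma_lh_l\cdot u_t=1$ for all $l$, and $\|u_t\|=\sqrt k$. Define

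$$\xi_t^*=(s_{t-1},u_t,\rho s_t),\qquad\Pi_t(\xi)=s_{t-1}\cdot\xi^1-\rho s_t\cdot\xi^3.$$

For $1\le t<N$ let $o_t=0$ and $\phi_t=0$. Let $o_N=(0,0,s_0)$ and $\phi_N(x)=-s_0\cdot x^3$. For $t\ge1$ let $o_{t+N}=o_t+\rho^{t-1}\xi_t^*$, and let $\phi_{t+N}$ be $\Pi_t$ written in frame $t$.

A waiting frame and an active frame use, respectively, the convex functions

$$\Xi^w(\xi)=3\kappa\|\xi\|+\delta(1+\|\xi\|),$$

$$\Xi^a(\xi)=s_{t-1}\cdot\xi^1+\max_l(-\sigma_lh_l\cdot\xi^2)+\kappa\|\xi^3\|+\delta(1+\|\xi\|).$$

The adversary keeps a list of affine functions for each division. At a query it adds a tangent of the current function at the query point, using the zero subgradient for a norm at the origin. It answers with the value and gradient of the first list member that is largest at that point.

We show that the choices can be made so that, for every $t\le S$:

**(W)** At each waiting query of frame $t$, $|s_{t-1}\cdot\xi^1|\le\kappa\|\xi^1\|$ and $|s_t\cdot\xi^3|\le\kappa\|\xi^3\|$. Moreover $|u_t\cdot\xi^2|$ and all $|h_l\cdot\xi^2|$ are at most $\kappa\|\xi^2\|$.

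**(A)** At each active query of frame $t$, $\max_l(-\sigma_lh_l\cdot\xi^2)\ge0$ and $|s_t\cdot\xi^3|\le\kappa\|\xi^3\|$.

A frame receives at most $k^3/8$ queries. Under each random choice below, Hoeffding's inequality shows that a given inequality involving $\kappa$ fails with probability at most $2\exp(-\kappa^2k/2)=2k^{-5}$.

At the start of period $t$, take a Hadamard matrix of order $k^2$, multiply its columns by random signs, and divide by $\sqrt k$. Its rows $h_l$ violate (W) with probability at most $k^2(k^3/8)2k^{-5}=1/4$. Fix a choice without violations.

Next draw the $\sigma_l$ at random and simulate the procedure through period $t$. At an active query, scan the indices in order of decreasing $|h_l\cdot\xi^2|$ and stop at the first with $\sigma_lh_l\cdot\xi^2\le0$. This index attains the maximum in $\Xi^a$, and we use it for the tangent. The answers then depend only on the signs inspected so far.

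Each newly inspected sign stops the scan with probability at least $1/2$. So the expected number of signs inspected during the period is at most $k^2/4$. A scan can fail only after all $k^2$ signs have been inspected, which has probability at most $1/4$. The vector $u_t$ violates (W) with probability at most $k^{-2}$. Fix signs for which neither event occurs.

At the end of period $t$, all queries of frame $t$ and all waiting queries of frame $t+1$ are known. A random $s_t\in\{\pm k^{-1/2}\}^k$ meets its requirements with positive probability, and we fix one that does.

### C.3. Two consistent instances

In the *first instance*, $f_j$ is the maximum of the final list. In the *second instance* we add one function to each list. It is $s_{S-1}\cdot\xi^1$ written in frame $S$, and the zero function written in each of the frames $S+1,\dots,S+N-1$.

Each tangent, each added function, and the zero function satisfy $|\Xi(\xi)|\le D(1+\|\xi\|)$ in their own frame. A function with this bound in frame $t+N$ reads, in frame $t$,

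$$\Pi_t(\xi)+\gamma^2\,\Xi\big((\xi-\xi_t^*)/\gamma\big).$$

Since $\|\xi_t^*\|\le D-1$, the second term is at most $\gamma D^2(1+\|\xi\|)\le\delta(1+\|\xi\|)$ in absolute value. In particular, the bound $D(1+\|\xi\|)$ holds in frame $t$ too. By induction, every such function from a later frame of the same division satisfies, when written in frame $t$,

$$|\Xi(\xi)-\Pi_t(\xi)|\le\delta(1+\|\xi\|).\tag{C2}$$

It follows also that all gradients have norm at most $D+1\le k$, and that $R$ is polynomial in $k$.

The answers are valid for both instances if no function added after a query exceeds the answer given there. Each answer is at least the value of the function $\Xi^w$ or $\Xi^a$ then in use, so we compare with that value.

- Later tangents of the same function do not exceed it, by convexity.
- At a waiting query, (W) gives $\Xi^a\le\Xi^w$.
- By (W) and (A), $\Pi_t+\delta(1+\|\xi\|)$ does not exceed it at any query of frame $t$. By (C2), this covers all later frames.
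- The function added in the second instance does not exceed it in its own frame, by (W), (A) and $\Xi^w\ge0$.

Hence the procedure receives the same reports on both instances.

### C.4. The optimal values differ

Let $x_t$ denote the vector of division $t\bmod N$, and put $o_0^3=0$. The recursion for the origins gives

$$o_t^3=o_{t+1}^1=\sum_{0\le t'<t,\ t'\equiv t\ (\mathrm{mod}\ N)}\rho^{t'}s_{t'}.$$

At a matched point put $E_t=\rho^ts_t\cdot(x_t^3-o_t^3)$. Then $\phi_N=-E_0$ and $\phi_{t+N}-\phi_t=E_{t-1}-E_t$. Therefore

$$\sum_{t=S}^{S+N-1}\phi_t(x_t)=-E_{S-1}.\tag{C3}$$

The function added in frame $S$ is $\phi_S+E_{S-1}$. So the added functions sum to zero at every matched point, and the minimum in (C1) is nonnegative for the second instance.

For the first instance take

$$x_S=o_S+\rho^{S-1}(s_{S-1},u_S,0),\qquad x_t=o_t\quad(S<t<S+N).$$

This point is matched. Each $x_t$ has norm at most $1+2D\le k$, so it lies in the cube. Also $E_{S-1}=\rho^{2(S-1)}$.

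Consider a tangent added in a frame $t\le S$, evaluated at $\xi_t^*$ or at $(s_{t-1},u_t,0)$. By (W), a waiting tangent is at most $2\kappa(3\kappa+\delta)+\delta$. By (A), an active tangent is at most $1-1+\kappa^2+\delta(1+D)$. Both numbers are at most $7\kappa^2$.

Suppose that $t$ is not the last frame of its division. In frame $t$ our point is within $2\gamma D$ of $\xi_t^*$, so the tangents of that frame are at most $8\kappa^2$ there. On the other hand, $\Pi_t(\xi_t^*)=1-\rho^2$. By (C2), the floor of the division's last frame, written in frame $t$, is at least $1-\rho^2-\kappa^2\ge8\kappa^2$ at our point. Thus all tangents from earlier frames lie below that floor.

In the last frames themselves, the tangents at our point are at most $7\kappa^2$ for $t=S$ and equal to $\delta$ for $t>S$. With (C3) we obtain

$$\sum_jf_j(x_j)\le\rho^{2(S-1)}(-1+7\kappa^2+N\delta)\le-\tfrac12\rho^{2(S-1)}.$$

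The two optimal values therefore differ by at least $\frac12k^{-180(S-1)/N}$. This exceeds $2\varepsilon$ for

$$S=\Big\lceil\frac{N\ln(1/(4\varepsilon))}{180\ln k}\Big\rceil.$$

So $Sk^2/8$ sessions do not determine OPT within $\varepsilon$. Since $k^2>q/8$, $N=\min\{n-1,k\}$ and $\varepsilon\le1/8$, this is the stated bound. ∎
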